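\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\err}{err}

\title{Optimal Latent Dimension for Generating Multivariate Extremes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Angular measure, discrepancy, generative models, heavy tails, sparsification, stable tail dependence function}

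\begin{document}

\begin{abstract}
We determine how many independent heavy-tailed noise variables a generative network needs in order to reproduce the extremal dependence of a $d$-dimensional distribution. Accuracy is measured by the relative error $\eps$ in the stable tail dependence function. The network may have any depth and width, provided that it preserves the tail index of its input. The known guarantee for such generators asks for a latent dimension of order $\eps^{-(d-1)}$. We prove that for fixed $d$ the optimal order is $\eps^{-(d-1)/d}$, without logarithmic factors, and that this order is needed for every target whose angular measure has a density. We also prove that $O(d/\eps^2)$ variables always suffice, with an absolute constant, and that this is optimal for small $\eps$ and $d\ge\eps^{-2}$. The second result rests on a linear-size sparsification theorem for arbitrary sums of seminorms.
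\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Generative networks are used to simulate floods, heat waves and market losses for the purpose of stress testing. A simulator of this kind has to produce large values with the right frequency, and it has to produce them in the right combinations. The probability that at least one of $d$ rivers exceeds its hundred-year level, for instance, can vary by a factor of $d$ among models with identical margins. Extreme value theory summarizes these probabilities in the stable tail dependence function.

Lipschitz maps cannot turn Gaussian noise into heavy-tailed output. This has led to generators with heavy-tailed noise \citep{jaini,huster,girard}, and to architectures designed around the structure of extremes \citep{hasan,lafon}. The simplest repair keeps the network and replaces its input by $N$ independent variables with Pareto-like tails. It corrects the margins but restricts the dependence. An extreme output is caused by a single large input, so the extremes of a ReLU generator point in finitely many directions, whatever its size \citep{lafon}. The accuracy of the simulated dependence is therefore limited by the latent dimension $N$.

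The closest earlier work is that of \citet{girard}, who bound the error in the stable tail dependence function by a quantity of order $N^{-1/(d-1)}$. By this bound, accuracy $\eps$ calls for $\eps^{-(d-1)}$ noise variables. To our knowledge the correct order has remained open for every $d\ge3$. We find it in the two main regimes. Writing $N(d,\eps)$ for the smallest latent dimension that achieves relative error $\eps$ for all targets, we show that
\[
N(d,\eps)\asymp_d\eps^{-(d-1)/d}\quad\text{for fixed $d$},\qquad
N(d,\eps)\asymp \frac{d}{\eps^2}\quad\text{for } d^{-1/2}\le\eps\le\eps_0 .
\]
Here $\eps_0$ and the constants in the second relation are absolute, and its upper bound holds for all $d$ and $\eps$. Thus the optimal error $N^{-1-1/(d-1)}$ is smaller than the known bound by a factor of $N$, and the latent dimension need only grow linearly with $d$.

Both statements are related to convex geometry, because stable tail dependence functions are the support functions of max-zonoids \citep{molchanov}. For ordinary zonoids in $\R^d$ the optimal error with $N$ summands is $N^{-1/2-3/(2(d-1))}$ \citep{blm,matousek,siegel}. Our exponent is strictly larger for all $d\ge3$. As in the last two papers we use discrepancy theory. Our proof combines the rounding method of \citet{beck} with a dyadic decomposition of the kind used in hyperbolic cross approximation \citep{dung}.

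For large $d$, the best bound that we can extract from the literature comes from \citet{jlls}, who reduce any sum of norms to $O(\eps^{-2}d\log(d/\eps)(\log d)^{5/2})$ terms. \citet{reis} obtain $O(\eps^{-2}d\log(1/\eps))$ terms when each summand is the absolute value of a linear form, a case that does not contain ours. The plan of passing from a one-sided volume estimate to a partial coloring should be credited to them. We carry it out for arbitrary seminorms, and use Minkowski's inequality for mixed volumes to remove the last logarithm.

Section \ref{sec:background} recalls the notions we need from extreme value theory. Section \ref{sec:generators} defines the generators and identifies their extremal dependence. Sections \ref{sec:fixed} and \ref{sec:high} prove the upper and lower bounds for fixed and for large $d$, respectively. Section \ref{sec:discussion} describes the limits of the results. The longer proofs are collected in the appendix.

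\section{Background on extremal dependence}\label{sec:background}

Let $d\ge2$ and let $X=(X_1,\dots,X_d)$ have marginal quantile functions $F_i^{-1}$. Its \emph{stable tail dependence function}, when it exists, is
\begin{equation}\label{e:stdf}
\ell_X(x)=\lim_{t\downarrow0}t^{-1}\,\bbP\bigl(X_i>F_i^{-1}(1-tx_i)\text{ for some }i\bigr),\qquad x\in(0,\infty)^d,
\end{equation}
extended to $[0,\infty)^d$ by continuity. Let $\Delta=\{w\in[0,1]^d:\sum_iw_i=1\}$. The functions that arise in this way from distributions with continuous margins are those of the form
\begin{equation}\label{e:H}
\ell(x)=\int_\Delta\max_i x_iw_i\,H(dw),\qquad \int_\Delta w_i\,H(dw)=1,\quad i=1,\dots,d;
\end{equation}
see \citet[Chapter 6]{dehaan}. The measure $H$ is the \emph{angular measure} and has total mass $d$. We denote the class \eqref{e:H} by $\cL_d$. Its members are homogeneous, nondecreasing in each coordinate, and satisfy
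\begin{equation}\label{e:sandwich}
\|x\|_\infty\le\ell(x)\le\|x\|_1 .
\end{equation}
Let $\cL_{d,n}$ be the subclass for which $H$ is supported on at most $n$ points. It consists of the functions
\begin{equation}\label{e:maxlin}
\ell(x)=\sum_{j=1}^n\max_i b_{ij}x_i,\qquad b_{ij}\ge0,\quad\sum_{j=1}^nb_{ij}=1 .
\end{equation}

We measure accuracy by
\[
\err(\ell,\ell')=\sup_{x\in[0,\infty)^d\setminus\{0\}}\frac{|\ell'(x)-\ell(x)|}{\ell(x)},
\qquad \mathcal E_n(\ell)=\inf_{\ell'\in\cL_{d,n}}\err(\ell,\ell').
\]
An error of $\eps$ means that all the exceedance probabilities in \eqref{e:stdf} are asymptotically correct up to a factor $1\pm\eps$. By \eqref{e:sandwich},
\begin{equation}\label{e:equiv}
\err(\ell,\ell')\le\sup_{x\in[0,1]^d}|\ell'(x)-\ell(x)|\le d\,\err(\ell,\ell'),
\end{equation}
so our results for fixed $d$ hold equally for the uniform distance.

Cut $\Delta$ into finitely many cells of diameter at most $\eta$ and move the mass of each cell to its barycenter. This preserves the constraints in \eqref{e:H} and causes an error of at most $d\eta$. In proving upper bounds on $\mathcal E_n$ we may therefore assume that $H$ has finite support.

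The letters $c,C$ denote positive constants that may differ between occurrences. They may depend on $d$ in the results of Section \ref{sec:fixed}, and they are absolute in those of Section \ref{sec:high}. We write $e_j$ for the coordinate vectors, $[d]=\{1,\dots,d\}$ and $t_+=\max(t,0)$.

\section{Heavy-tailed generators and their angular measures}\label{sec:generators}

Let $Z=(Z_1,\dots,Z_N)$ have independent coordinates with a common law, either nonnegative or symmetric, such that
\begin{equation}\label{e:pareto}
\bbP(Z_1>u)\sim c_0u^{-\alpha},\qquad u\to\infty,
\end{equation}
for some $c_0,\alpha>0$. A generator is a map $G:\R^N\to\R^d$ with output $X=G(Z)$. We call it \emph{admissible} if
\begin{enumerate}
\item[(i)] $G$ is Lipschitz and the limits $a^{j,\pm}=\lim_{t\to\infty}G(\pm te_j)/t$ exist;
\item[(ii)] $G$ preserves the tail index, that is, $\liminf_{u\to\infty}u^\alpha\bbP(X_i>u)>0$ for all $i$.
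\end{enumerate}
By induction over the layers, (i) holds for every feedforward network whose activation $\phi$ is Lipschitz and such that $\phi(t)/t$ has limits at $\pm\infty$. This covers ReLU, leaky ReLU, softplus, GELU and tanh networks of any size. Condition (ii) says that the tail index of the noise has been matched to that of the output. Continuous, strictly increasing transformations of the margins may be applied afterwards, since they do not change \eqref{e:stdf}.

The next result is essentially known; see \citet{lafon} and \citet{girard}. We give a proof in the form we need. It uses the fact that only one input is large at a time, as in the analysis of linear factor models in \citet[Section 4]{avella}.

\begin{proposition}\label{p:generator}
If $G:\R^N\to\R^d$ is admissible, then $\ell_{G(Z)}$ exists and belongs to $\cL_{d,2N}$. Conversely, every member of $\cL_{d,N}$ equals $\ell_{G(Z)}$ for an admissible linear map $G:\R^N\to\R^d$.
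\end{proposition}

\begin{proof}
Let $a$ run over the vectors $a^{j,\pm}$ in the symmetric case and over the vectors $a^{j,+}$ in the nonnegative case, counted with multiplicity. We claim that for $y\in(0,\infty]^d$,
\begin{equation}\label{e:onejump}
u^\alpha\,\bbP(X_i>uy_i\text{ for some }i)\to c_0\sum_a\max_i\,(a_i)_+^\alpha y_i^{-\alpha}.
\end{equation}
Let $L$ be the Lipschitz constant of $G$ for the maximum norms. Fix a small $\eta>0$ and let $u$ be large. The probability that two of the $|Z_j|$ exceed $\eta u$ is $O(u^{-2\alpha})$. If none does, then $\|X\|_\infty\le\|G(0)\|_\infty+L\eta u$ and the event in \eqref{e:onejump} fails. If only $|Z_j|$ does, and $a$ is the vector $a^{j,\pm}$ with the sign of $Z_j$, then
\[
\bigl\|X-|Z_j|a\bigr\|_\infty\le L\eta u+\eta|Z_j| .
\]
By \eqref{e:pareto} and independence, all limit points of the left side of \eqref{e:onejump} lie between the two numbers $c_0\sum_a\max_i(a_i\mp\eta)_+^\alpha(y_i\pm L\eta)^{-\alpha}$. Letting $\eta\to0$ proves the claim.

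Taking only one $y_i$ finite gives $u^\alpha\bbP(X_i>u)\to c_0\rho_i$, where $\rho_i=\sum_a(a_i)_+^\alpha$ is positive by (ii). Hence $F_i^{-1}(1-tx_i)\sim(c_0\rho_i/(tx_i))^{1/\alpha}$. Both sides of \eqref{e:onejump} are monotone in $y$ and the right side is continuous, so
\[
\ell_X(x)=\sum_a\max_i\frac{(a_i)_+^\alpha}{\rho_i}\,x_i .
\]
This is of the form \eqref{e:maxlin} with at most $2N$ terms. For the converse, apply this formula to $G(z)_i=\sum_jb_{ij}^{1/\alpha}z_j$. The vectors $a^{j,-}$ contribute nothing, and $\rho_i=1$ for all $i$, which also gives (ii).
\end{proof}

Let $N(d,\eps)$ be the smallest $N$ such that for each $\ell\in\cL_d$ some admissible $G:\R^N\to\R^d$ has $\err(\ell,\ell_{G(Z)})\le\eps$. By Proposition \ref{p:generator}, the infimum of the errors attainable for $\ell$ with latent dimension $N$ lies between $\mathcal E_{2N}(\ell)$ and $\mathcal E_N(\ell)$. It remains to study $\mathcal E_n$.

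\section{The rate of approximation in fixed dimension}\label{sec:fixed}

A measure with a density on $\Delta$ is at Wasserstein distance at least of order $n^{-1/(d-1)}$ from every measure with $n$ atoms. A faster rate for $\mathcal E_n$ must therefore come from cancellation between the errors made at different atoms. We obtain it in two steps. The first rounds a measure while controlling a family of test functions with small overlap. The second expands the integrand of \eqref{e:H} in such a family. The first step is the argument of \citet{beck}, stopped early so that some constraints stay exact.

\begin{lemma}\label{l:round}
Let $H$ be a measure on $\Delta$ with finite support and mass $d$. Let $V$ be a finite-dimensional space of functions on $\Delta$ that contains the constants, and let $(g_a)$ be a countable family of functions with $\sum_a|g_a(w)|\le1$ for all $w$. For every integer $M\ge1$ there is a measure $H'\ge0$, supported on at most $M+2\dim V$ points, such that
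\[
\int v\,d(H'-H)=0\ \text{ for all }v\in V,\qquad
\Bigl|\int g_a\,d(H'-H)\Bigr|\le\frac{2d}{M}\ \text{ for all }a .
\]
\end{lemma}

\begin{proof}
Repeating points if necessary, write $H=(d/M)\sum_py_p\delta_{w^p}$ with $y_p\in[0,1]$. We modify $y$ in stages. At each stage let $I=\{p:0<y_p<1\}$, and call $a$ active if $\sum_{p\in I}|g_a(w^p)|>2$. At most $|I|/2$ indices are active.

If $|I|>2\dim V$, then preserving the integrals of all $v\in V$ and all active $g_a$ imposes fewer than $|I|$ linear conditions. We can then move $(y_p)_{p\in I}$ along a line on which these conditions hold until one more coordinate reaches $0$ or $1$. We stop when $|I|\le2\dim V$. Since $\sum_py_p=M$ throughout, at most $M$ coordinates equal $1$ at the end.

The integral of $g_a$ is unchanged while $a$ is active. From the first stage at which $a$ is inactive, only the coordinates then in $I$ can change, each by at most $1$ in total. So the integral changes by at most $2d/M$.
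\end{proof}

For the second step we pass from maxima to minima. Inclusion and exclusion gives
\begin{equation}\label{e:inclexcl}
\max_{i\in[d]}t_i=\sum_{\emptyset\ne S\subset[d]}(-1)^{|S|+1}\min_{i\in S}t_i,
\end{equation}
and the same identity holds with $\max$ and $\min$ exchanged. In logarithmic coordinates a minimum is a convolution kernel. For $2\le s\le d$, let $E=\{u\in\R^s:\sum_iu_i=0\}$, let $\Pi$ be the orthogonal projection onto $E$, and put
\[
\kappa(u)=\exp\bigl(\min_iu_i\bigr),\quad u\in E,\qquad\quad \gamma(w)=(w_1\cdots w_s)^{1/s}.
\]
Then, with logarithms taken coordinatewise,
\begin{equation}\label{e:kernel}
\min_ix_iw_i=\gamma(x)\gamma(w)\,\kappa(\Pi\log x+\Pi\log w),\qquad x,w\in(0,\infty)^s .
\end{equation}
We have $\kappa(u)=\int_\R\prod_ie^{-(u_i+r)/s}\one(u_i+r>0)\,dr$. Integrating over $E$ as well shows that $\kappa$ is integrable and that
\begin{equation}\label{e:fourier}
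\widehat\kappa(\xi)=\int_E\kappa(u)e^{-\ii\xi\cdot u}\,du=s^{-1/2}\prod_{i=1}^s\frac1{1/s+\ii\xi_i},\qquad\xi\in E .
\end{equation}
This product has $s$ factors on a space of dimension $s-1$. The extra factor determines the exponent in both the upper and the lower bound. It also makes the sums over scales converge in the next lemma, whose proof is in the appendix.

\begin{lemma}\label{l:decomp}
Let $2\le s\le d$ and $M\ge1$. There are a space $V$ of functions on $[0,1]^s$ with $\dim V\le CM$, and a countable family $(g_a)$ with $\sum_a|g_a|\le1$, such that for every $x\in[0,1]^s$,
\[
\min_ix_iw_i=v_x(w)+\sum_ac_a(x)g_a(w),\qquad w\in[0,1]^s,
\]
where $v_x\in V$ and $\sum_a|c_a(x)|\le CM^{-1/(s-1)}$.
\end{lemma}

\begin{theorem}\label{t:fixed.upper}
For every $\ell\in\cL_d$ and $n\ge1$ we have $\mathcal E_n(\ell)\le Cn^{-d/(d-1)}$, where $C$ depends only on $d$.
\end{theorem}

\begin{proof}
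Assume that $H$ has finite support and fix an integer $M\ge1$. Apply Lemma \ref{l:decomp} to the coordinates in each $S\subset[d]$ with $|S|\ge2$. Let $V$ be spanned by the resulting spaces and by $w_1,\dots,w_d$. It contains the constants on $\Delta$ and has dimension at most $CM$. Merge the families $(g_a)$ and divide them by $2^d$, so that again $\sum_a|g_a|\le1$. By \eqref{e:inclexcl}, for $x\in[0,1]^d$,
\[
\max_ix_iw_i=v_x(w)+\sum_ac_a(x)g_a(w),\qquad v_x\in V,\quad\sum_a|c_a(x)|\le CM^{-1/(d-1)} .
\]
Lemma \ref{l:round} gives a measure $H'$ with at most $C_1M$ atoms, where $C_1$ depends only on $d$. It satisfies the constraints in \eqref{e:H} because $w_i\in V$. The corresponding function $\ell'$ differs from $\ell$ by at most $CM^{-1-1/(d-1)}$ on $[0,1]^d$. For $n\ge C_1$ take $M=\lfloor n/C_1\rfloor$ and use \eqref{e:equiv}. For $n<C_1$ it is enough to note that $\err(\ell,\|\cdot\|_\infty)\le1$.
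\end{proof}

The rate cannot be improved for any target with an angular density, such as the logistic and H\"usler--Reiss models.

\begin{theorem}\label{t:fixed.lower}
Suppose that the angular measure of $\ell\in\cL_d$ has a nonzero absolutely continuous part with respect to Lebesgue measure on $\Delta$. Then there is $c(\ell)>0$ such that $\mathcal E_n(\ell)\ge c(\ell)\,n^{-d/(d-1)}$ for all $n\ge1$.
\end{theorem}

\begin{proof}
In this proof $s=d$, and constants may depend on $\ell$. Let $\ell'\in\cL_{d,n}$ have angular measure $H'$ and put $\eps=\err(\ell,\ell')$. The map $w\mapsto\Pi\log w$ is a diffeomorphism from the interior of $\Delta$ onto $E$. Let $\mu$ and $\mu'$ be the images of $\gamma\,dH$ and $\gamma\,dH'$ under this map. By \eqref{e:kernel},
\[
\Psi(y):=\int_\Delta\min_ie^{-y_i}w_i\,(H-H')(dw)=\int_E\kappa(u-y)\,(\mu-\mu')(du),\qquad y\in E .
\]
Writing the minimum in terms of maxima shows that $|\Psi(y)|\le2^d\eps\sum_ie^{-y_i}$.

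Let $\mathcal D=\sqrt d\,\prod_{i=1}^d(1/d+\partial_i)$, where $\partial_i$ is the derivative in the direction $\Pi e_i$. By \eqref{e:fourier}, $\kappa*\mathcal D\varphi=\varphi$ for every smooth $\varphi$ with compact support in $E$. Hence
\begin{equation}\label{e:dual}
\int\varphi\,d(\mu-\mu')=\int_E\mathcal D\varphi(y)\,\Psi(y)\,dy .
\end{equation}

There are $\beta>0$ and a bounded Borel set $B\subset E$ of positive volume on which $\mu$ dominates $\beta$ times Lebesgue measure. Let $h=cn^{-1/(d-1)}\le1$, with $c$ so small that $n$ balls of radius $2h$ cover at most half the volume of $B$. Remove from $B$ the balls of radius $2h$ around the atoms of $\mu'$, and call the remainder $B'$. Let $\varphi$ be the indicator of the $h$-neighborhood of $B'$, convolved with a standard mollifier of radius $h/2$.

Then $\varphi\ge0$, $\varphi=1$ on $B'$, and $\varphi$ vanishes at the atoms of $\mu'$. Moreover $|\mathcal D\varphi|\le Ch^{-d}$, and the support of $\varphi$ lies in a compact set that does not depend on $n$ or $\ell'$. Thus \eqref{e:dual} gives $\beta\vol(B)/2\le C\eps h^{-d}$, which is the assertion.
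\end{proof}

\section{Sparsification and the rate in high dimension}\label{sec:high}

The constant in Theorem \ref{t:fixed.upper} depends on $d$, and a different argument is needed when $d$ is large. After replacing $x_i$ by $|x_i|$, the function \eqref{e:maxlin} is a sum of seminorms. We show that a fixed proportion of the terms in a sum of $m$ seminorms can be removed at the price of a relative error $O(\sqrt{d/m})$.

Let $K_1,\dots,K_m\subset\R^d$ be polytopes symmetric about the origin, possibly of lower dimension, whose Minkowski sum $K$ has nonempty interior. Write $h_A(x)=\max_{y\in A}x\cdot y$ for the support function of $A$, and put $f_j=h_{K_j}$ and $f=\sum_jf_j=h_K$.

For a $d$-dimensional polytope $A$ with outer unit normals $u$ and facets $A_u$, and a nonempty compact convex set $B$, the first mixed volume is
\[
V_1(A,B)=\frac1d\sum_u\vol_{d-1}(A_u)\,h_B(u).
\]
We use $V_1(A,A)=\vol(A)$ and two classical facts \citep[Sections 5.1 and 7.2]{schneider}:
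\begin{align}
\vol(A+B)&\ge\vol(A)+d\,V_1(A,B),\label{e:steiner}\\
V_1(A,B)&\ge\vol(A)^{1-1/d}\vol(B)^{1/d}.\label{e:minkowski}
\end{align}
The first follows from the nonnegativity of mixed volumes, and the second is Minkowski's inequality.

The numbers $\tau_j=V_1(K,K_j)/\vol(K)$ are nonnegative and sum to one. Hence $J_0=\{j:\tau_j\le2/m\}$ has at least $m/2$ elements. Put $\delta=\sqrt{d/m}$, and for $J\subset J_0$ define the convex sets
\begin{align*}
Q_J&=\Bigl\{\sigma\in[-1,1]^J:\ \sum_{j\in J}\sigma_jf_j\ge-\delta f\ \text{ on }\R^d\Bigr\},\\
P_J&=\Bigl\{\sigma\in[-1,1]^J:\ \Bigl|\sum_{j\in J}\sigma_jf_j\Bigr|\le2\delta f\ \text{ on }\R^d\Bigr\}.
\end{align*}
Our main estimate concerns the one-sided set.

\begin{lemma}\label{l:onesided}
If $J\subset J_0$ and $(\sigma_j)_{j\in J}$ are independent symmetric random variables with values in $[-1,1]$, then $\bbP(\sigma\in Q_J)\ge e^{-4d}$.
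\end{lemma}

\begin{proof}
Let $A$ and $B$ be polytopes with $0\in B$, and put $A\ominus B=\{y:y+B\subset A\}$. We first check that
\begin{equation}\label{e:convexity}
\vol(A+B)+\vol(A\ominus B)\ge2\vol(A).
\end{equation}
We may assume $\vol(A)>0$. For each facet normal $u$ of $A$, fix $b_u\in B$ with $u\cdot b_u=h_B(u)$. If $y\in A\setminus(A\ominus B)$, the largest $t$ with $y+tB\subset A$ lies in $[0,1)$, and $u\cdot y+th_B(u)=h_A(u)$ for some facet normal $u$. Then $y+tb_u\in A_u$. So $A\setminus(A\ominus B)$ is covered by the prisms $A_u-[0,1]b_u$, whose volumes sum to $d\,V_1(A,B)$. Together with \eqref{e:steiner} this proves \eqref{e:convexity}.

Start from the set $\delta K$ and go through the indices $j\in J$ in order. Replace the current set $A$ by $A+\sigma_jK_j$ if $\sigma_j\ge0$, and by $A\ominus|\sigma_j|K_j$ otherwise. Each set is a symmetric polytope or is empty, and an empty set stays empty. Given the past and $|\sigma_j|$, the sign of a nonzero $\sigma_j$ is uniform. By \eqref{e:convexity} the volumes form a submartingale, so the final set $A$ satisfies
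\begin{equation}\label{e:submart}
\bbE\vol(A)\ge\delta^d\vol(K).
\end{equation}

Support functions add under Minkowski sums, and $h_{A\ominus B}\le h_A-h_B$ when $A\ominus B$ is nonempty. If the final set is nonempty, it contains the origin by symmetry, and therefore
\[
0\le h_A\le\delta f+\sum_{j\in J}\sigma_jf_j .
\]
In that case $\sigma\in Q_J$. With $T=\sum_{j\in J}\sigma_j\tau_j$, inequality \eqref{e:minkowski} also gives
\[
\Bigl(\frac{\vol(A)}{\vol(K)}\Bigr)^{1/d}\le\frac{V_1(K,A)}{\vol(K)}\le\delta+T\le\delta e^{T/\delta}.
\]
By \eqref{e:submart}, $1\le\bbE[\one(\sigma\in Q_J)e^{dT/\delta}]$. The Cauchy--Schwarz inequality and $\sum_{j\in J}\tau_j^2\le2/m$ now yield
\[
1\le\bbP(\sigma\in Q_J)\,\bbE e^{2dT/\delta}
\le\bbP(\sigma\in Q_J)\exp\Bigl(\frac{2d^2}{\delta^2}\cdot\frac2m\Bigr)
=\bbP(\sigma\in Q_J)\,e^{4d}.\qedhere
\]
\end{proof}

Lemma \ref{l:onesided} allows each $\sigma_j$ to have its own scale. This freedom lets us find a center near the origin about which $Q_J$ has a large symmetric part. From that part we extract a vector with many coordinates equal to $-1$. These are the next two lemmas, both proved in the appendix.

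\begin{lemma}\label{l:twosided}
If $m\ge d$, $J\subset J_0$ and $|J|\ge m/4$, then $\vol(P_J)\ge c^{|J|}$.
\end{lemma}

\begin{lemma}\label{l:partial}
There are absolute constants $\theta,m_0,C>0$ with the following property. If $m\ge\max(d,m_0)$, then some $\sigma\in[-1,1]^m$ has at least $\theta m/2$ coordinates equal to $-1$ and satisfies $|\sum_j\sigma_jf_j|\le C\sqrt{d/m}\,f$.
\end{lemma}

\begin{theorem}\label{t:sparsify}
Let $f_1,\dots,f_m$ be seminorms on $\R^d$ with sum $f$, and let $0<\eps<1$. There are weights $\lambda_j\ge0$, at most $Cd/\eps^2$ of them nonzero, such that
\[
(1-\eps)f\le\sum_j\lambda_jf_j\le(1+\eps)f .
\]
\end{theorem}

\begin{proof}
Passing to the quotient by the kernel of $f$, we may assume that $f$ is a norm. Each seminorm can be approximated, within any factor greater than one, by the support function of a symmetric polytope. So we may work in the setting above.

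Apply Lemma \ref{l:partial}, replace $f_j$ by $(1+\sigma_j)f_j$ and discard the zero terms. Repeat with the new sum as long as more than $C_1d/\eps^2$ terms remain, where $C_1$ is a large constant. The numbers of terms $m_1,m_2,\dots$ at which a step is made satisfy $m_{t+1}\le(1-\theta/2)m_t$ and all exceed $C_1d/\eps^2$. The relative errors of the steps therefore sum to
\[
\sum_tC\sqrt{d/m_t}\le\frac{C\eps}{\sqrt{C_1}\,\bigl(1-\sqrt{1-\theta/2}\bigr)}\le\frac\eps2
\]
if $C_1$ is large enough. In particular every intermediate sum is a norm. The final sum lies between $(1-\eps/2)f$ and $e^{\eps/2}f\le(1+\eps)f$.
\end{proof}

\begin{corollary}\label{c:high.upper}
For every $\ell\in\cL_d$ and $0<\eps<1$ there is $\ell'\in\cL_{d,n}$ with $n\le Cd/\eps^2$ and $\err(\ell,\ell')\le\eps$.
\end{corollary}

\begin{proof}
Let $\eta=\eps/4$. Choose $\ell_1$ of the form \eqref{e:maxlin} with $\err(\ell,\ell_1)\le\eta/2$. Apply Theorem \ref{t:sparsify} with accuracy $\eta$ to $f_j(x)=\max_ib_{ij}|x_i|$, and call the result $\ell_2$. Then $|\ell_2(e_i)-1|\le\eta$, and
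\[
\ell'(x)=\ell_2\bigl(x_1/\ell_2(e_1),\dots,x_d/\ell_2(e_d)\bigr)
\]
belongs to $\cL_{d,n}$. By monotonicity and homogeneity, $\ell'/\ell$ lies between $(1-\eta/2)(1-\eta)/(1+\eta)$ and $(1+\eta/2)(1+\eta)/(1-\eta)$. Both numbers are within $4\eta$ of $1$.
\end{proof}

The matching lower bound holds for a target in which extremes occur in pairs, all pairs being equally likely. The approximation may place its atoms anywhere in $\Delta$. The proof, given in the appendix, reduces the question to the discrepancy of a sparse graph, in the spirit of \citet{alon}.

\begin{theorem}\label{t:high.lower}
Let $\ell(x)=(d-1)^{-1}\sum_{i<j}\max(x_i,x_j)$ and $d^{-1/2}\le\eps\le\eps_0:=1/516$. If $\ell'\in\cL_{d,n}$ and $\err(\ell,\ell')\le\eps$, then $n\ge cd/\eps^2$.
\end{theorem}

Proposition \ref{p:generator} transfers Theorems \ref{t:fixed.upper}, \ref{t:fixed.lower} and \ref{t:high.lower} and Corollary \ref{c:high.upper} to generators. This gives the result announced in the introduction.

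\begin{corollary}\label{c:main}
Let $d\ge2$ and $0<\eps<1$, and let the noise be as in Section \ref{sec:generators}, with any $\alpha>0$.
\begin{enumerate}
\item[(i)] There are $c_d,C_d>0$, depending only on $d$, such that
\[
c_d\,\eps^{-(d-1)/d}\le N(d,\eps)\le C_d\,\eps^{-(d-1)/d}.
\]
\item[(ii)] We have $N(d,\eps)\le Cd/\eps^2$. If $d^{-1/2}\le\eps\le\eps_0$, then also $N(d,\eps)\ge cd/\eps^2$.
\end{enumerate}
\end{corollary}

\begin{remark}
The upper bounds are attained by linear generators, while the lower bounds hold for all admissible networks. Depth and width therefore have no effect on the order of the latent dimension. The upper bounds apply to any member of $\cL_d$, and in particular to one that has been estimated from data.
\end{remark}

\section{Discussion}\label{sec:discussion}

We have found the order of the latent dimension that a generator with independent heavy-tailed noise needs, both for fixed $d$ and for $d\ge\eps^{-2}$. The transition between the two regimes, where $d$ grows and $\eps$ is much smaller than $d^{-1/2}$, is not determined by our bounds. The results concern what a generator can represent. We do not show that training finds such a generator, nor that the weights of Theorem \ref{t:sparsify} can be computed in polynomial time.

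The lower bounds depend on admissibility. They do not cover generators that multiply a heavy-tailed radius by a separately generated angle, as in \citet{lafon}, because such maps are not Lipschitz. They also do not cover networks that lighten the tails of their input. For example, $(\min(Z_1,Z_2),\min(Z_1,2Z_2))$ is large only when both inputs are large, and its angular measure is not discrete. For such generators the size of the network becomes a relevant resource, and it would be interesting to know how it trades against the latent dimension.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{Proof of Lemma \ref{l:decomp}}

Put $D=s-1$ and define the real number $L\ge0$ by $2^{DL}=M$. All functions of $w$ below are set to zero when $w$ has a zero coordinate, and all coefficients are set to zero when $x$ has one. So let $x,w\in(0,1]^s$, and write $y=\Pi\log x$ and $u=\Pi\log w$. Then $\gamma(x)\le1$ and
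\begin{equation}\label{e:decay}
\gamma(w)=e^{-\|\log w\|_1/s}\le e^{-\|u\|_2/s}.
\end{equation}

We begin by splitting $\kappa$ into frequency blocks. Let $\chi_0$ be smooth and even, with values in $[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For $j\ge1$ let $\chi_j(t)=\chi_0(2^{-j}t)-\chi_0(2^{1-j}t)$, so that $\sum_{j\ge0}\chi_j=1$. The functions
\[
\omega_j(t)=\frac{2^j\chi_j(2^jt)}{1/s+\ii2^jt}
\]
are supported in $[-2,2]$, and for $j\ge1$ they vanish on $[-1/2,1/2]$. Hence their derivatives of each order are bounded uniformly in $j$.

For $k\in\{0,1,\dots\}^s$ let $\kappa_k$ have Fourier transform $\widehat\kappa(\xi)\prod_i\chi_{k_i}(\xi_i)$. Let $k^*=\max_ik_i$, and let $i_0$ be the first index at which the maximum is attained. On $E$ use the coordinates $\zeta_i=2^{-k_i}\xi_i$, $i\ne i_0$. Then $\xi\cdot u=\zeta\cdot T_ku$, where $(T_ku)_i=2^{k_i}(u_i-u_{i_0})$. The Jacobian is a constant multiple of $\prod_{i\ne i_0}2^{k_i}$. Fourier inversion and \eqref{e:fourier} give
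\[
\kappa_k(u)=2^{-k^*}\Phi_k(T_ku),\qquad
\widehat\Phi_k(\zeta)=C\,\omega_{k^*}\Bigl(-\sum_{i\ne i_0}2^{k_i-k^*}\zeta_i\Bigr)\prod_{i\ne i_0}\omega_{k_i}(\zeta_i).
\]
The functions $\widehat\Phi_k$ are supported in $[-2,2]^D$. Since $k_i\le k^*$, their derivatives of each order are bounded uniformly in $k$. Therefore the real functions $\Phi_k$ satisfy $|\Phi_k(v)|\le C(1+\|v\|_2)^{-D-1}$, and
\begin{equation}\label{e:Phi}
\sup_k\ \sup_{v\in\R^D}\ \sum_{z\in\bbZ^D}|\Phi_k(v+z)|\le C .
\end{equation}
Also $\sum_k\|\widehat\kappa_k\|_{L^1}\le C\sum_k2^{-k^*}<\infty$, so $\kappa=\sum_k\kappa_k$ uniformly.

Next we separate $x$ from $w$. Let $\psi$ be a real Schwartz function on $\R^D$ such that $\widehat\psi=1$ on $[-2,2]^D$ and $\widehat\psi=0$ outside $[-3,3]^D$. Poisson summation gives the sampling formula
\[
\Phi_k(v+v')=\sum_{z\in\bbZ^D}\Phi_k(v+z)\psi(v'-z).
\]
Put $\phi_{k,z}(w)=\gamma(w)\psi(T_ku-z)$. By \eqref{e:kernel} we obtain the absolutely convergent expansion
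\begin{equation}\label{e:expansion}
\min_ix_iw_i=\sum_k\sum_{z\in\bbZ^D}2^{-k^*}\gamma(x)\,\Phi_k(T_ky+z)\,\phi_{k,z}(w).
\end{equation}

We now choose the terms that go into $V$. Define
\[
p=p(k)=\sum_{i\ne i_0}(k^*-k_i),\qquad t=t(k)=L+\frac{p}{2D}-k^* .
\]
At most $s(p+1)^D$ indices $k$ have given values of $p$ and $k^*$. For fixed $p$, the values of $t$ lie in an arithmetic progression with step $1$. Hence, for all $\beta,\beta'>0$,
\begin{equation}\label{e:summable}
\sum_k2^{-\beta p(k)-\beta'|t(k)|}\le C(s,\beta,\beta'),\quad\text{uniformly in }L .
\end{equation}
Let $\Lambda_k=\emptyset$ if $t<0$. If $t\ge0$, put $R=2^{t/2}$ and
\[
\Lambda_k=\{z\in\bbZ^D:\ |z_i|<R\,2^{k_i}\text{ for all }i\ne i_0\}.
\]
In the latter case
\[
|\Lambda_k|\le(3R)^D2^{Dk^*-p}=3^DM\,2^{-p/2-Dt/2}.
\]
Let $V$ be the span of the functions $\phi_{k,z}$ with $z\in\Lambda_k$. By \eqref{e:summable}, $\dim V\le CM$.

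For the remaining terms we claim that
\begin{equation}\label{e:tail}
\sum_{z\notin\Lambda_k}|\phi_{k,z}(w)|\le C_12^{-2t_+}.
\end{equation}
The sum $\sum_z|\psi(v-z)|$ is bounded in $v$, which settles the case $t<0$. Let $t\ge0$, so that $2^{-2t}=R^{-4}$. If $\|u\|_2\ge R/4$, then \eqref{e:tail} follows from \eqref{e:decay}. Otherwise $|(T_ku)_i|\le2^{k_i}R/2$ for all $i$. Then $\|T_ku-z\|_\infty\ge R/2$ for $z\notin\Lambda_k$, and \eqref{e:tail} follows from the rapid decay of $\psi$.

Finally put $\nu_k=2^{-p/(4D)-|t|/2}$. By \eqref{e:summable}, $\sum_k\nu_k\le C_2$. By the definition of $t$,
\[
2^{-k^*}2^{-2t_+}=2^{-L}\nu_k^2 .
\]
For $z\notin\Lambda_k$ define $g_{k,z}=(C_1C_2)^{-1}\nu_k2^{2t_+}\phi_{k,z}$. Then $\sum_{k,z}|g_{k,z}|\le1$ by \eqref{e:tail}. The coefficient of $g_{k,z}$ in \eqref{e:expansion} is
\[
c_{k,z}(x)=C_1C_2\,2^{-L}\nu_k\,\gamma(x)\,\Phi_k(T_ky+z).
\]
By \eqref{e:Phi}, $\sum_{k,z}|c_{k,z}(x)|\le C2^{-L}=CM^{-1/D}$. \qed

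\subsection*{Proof of Lemma \ref{l:twosided}}

Write $r=|J|$ and $Q=Q_J$, so that $d\le m\le4r$. For $\lambda\in[0,\infty)^J$ let
\[
U(\lambda)=\log\int_Qe^{-\lambda\cdot\sigma}\,d\sigma+\delta\sum_j\lambda_j .
\]
We first bound $U$ from below. Put $t_j=1/\max(1,\delta\lambda_j)$, and let the $\sigma_j$ be independent and uniform on $[-t_j,t_j]$. Since $\lambda_jt_j\le1/\delta$, Hoeffding's inequality gives
\[
\bbP(\lambda\cdot\sigma>7r)\le\exp(-49r\delta^2/2)\le e^{-6d}.
\]
By Lemma \ref{l:onesided}, the event $\{\sigma\in Q,\ \lambda\cdot\sigma\le7r\}$ has probability at least $e^{-4d}-e^{-6d}\ge e^{-5d}$. Thus the integral defining $U$ is at least $e^{-7r-5d}\prod_jt_j$. As $\log t_j\ge-\delta\lambda_j/2$,
\begin{equation}\label{e:U}
U(\lambda)\ge-27r+\frac\delta2\sum_j\lambda_j .
\end{equation}

It follows that $U$ attains its minimum on $[0,\infty)^J$ at some $\lambda$. Let $g$ be the probability density proportional to $e^{-\lambda\cdot\sigma}\one(\sigma\in Q)$, and let $b\in Q$ be its mean. We have $\partial U/\partial\lambda_j=\delta-b_j$. So optimality implies $b_j\le\delta$ for all $j$, with equality when $\lambda_j>0$. Hence $\lambda\cdot b=\delta\sum_j\lambda_j$, and by \eqref{e:U},
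\[
g(b)=e^{-U(\lambda)}\le e^{27r}.
\]

Let $P'=\{z:\ b+z\in Q,\ b-z\in Q\}$. Every $z\in P'$ lies in $[-1,1]^J$ and satisfies
\[
\Bigl|\sum_jz_jf_j\Bigr|\le\delta f+\sum_jb_jf_j\le2\delta f .
\]
So $P'\subset P_J$. We estimate the volume of $P'$ by symmetrization about the barycenter, as in \citet{milman}. Let $q$ be the density of the average of two independent vectors with density $g$. Since $\log g$ is affine on $Q$,
\[
q(b)=2^r\int g(b+z)g(b-z)\,dz=2^rg(b)^2\vol(P').
\]
Convolution preserves log-concavity, so $q$ is log-concave. It has mean $b$ and is supported in $[-1,1]^J$. Two applications of Jensen's inequality give $\log q(b)\ge\int q\log q\ge-r\log2$. Therefore $\vol(P')\ge(4e^{54})^{-r}$. \qed

\subsection*{Proof of Lemma \ref{l:partial}}

We maximize a random linear function, following \citet{eldan}; see also \citet{rothvoss}. Let $\xi$ be a standard Gaussian vector in $\R^{J_0}$. For $I\subset J_0$ with $|I|\le m/4$, regard $P_{J_0\setminus I}$ as the subset of $P_{J_0}$ on which the coordinates in $I$ vanish, and put
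\[
W_I=\max\{\xi\cdot z:\ z\in P_{J_0\setminus I}\}.
\]
Urysohn's inequality states that among convex bodies of a given volume the Euclidean ball has the smallest mean width \citep[Section 7.2]{schneider}. A ball of volume $c^r$ in $\R^r$ has radius of order $\sqrt r$. So Lemma \ref{l:twosided} gives $\bbE W_I\ge c_1m$ for an absolute constant $c_1\in(0,1)$. Since $W_I$ is a $\sqrt m$-Lipschitz function of $\xi$, Gaussian concentration gives
\[
\bbP(W_I\le c_1m/2)\le e^{-c_1^2m/8}.
\]

There are at most $(e/\theta)^{\theta m}$ sets $I$ with $|I|\le\theta m$. Choose $\theta\in(0,1/4]$ with $\theta\log(e/\theta)\le c_1^2/16$. For $m\ge m_0$, the probability that $W_I>c_1m/2$ for all these sets then exceeds $1/2$. By Markov's inequality, $\|\xi\|_1\le2m$ with probability at least $1/2$. Fix $\xi$ with both properties.

Let $a=c_1/4$, and let $z^*$ maximize $\xi\cdot z$ over $P_{J_0}\cap[-a,a]^{J_0}$. Then $\xi\cdot z^*\le c_1m/2$. Put $I=\{j:|z_j^*|=a\}$. Dropping constraints that are not tight does not change the optimum of a convex program. So $z^*$ also maximizes $\xi\cdot z$ over $\{z\in P_{J_0}:|z_j|\le a\text{ for }j\in I\}$. This set contains $P_{J_0\setminus I}$. If $|I|\le\theta m$, we would get $W_I\le c_1m/2$, a contradiction.

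Hence $|I|>\theta m$. One of the vectors $\pm z^*/a$, extended by zero outside $J_0$, has at least $\theta m/2$ coordinates equal to $-1$. It satisfies the required bound with $C=2/a$. \qed

\subsection*{Proof of Theorem \ref{t:high.lower}}

Write $\ell'(x)=\sum_{a=1}^n\max_ib_{ia}x_i$. For nonempty $S\subset[d]$ let
\[
\mu_S=\sum_{a=1}^n\int_0^\infty\one\bigl(\{i:b_{ia}>t\}=S\bigr)\,dt .
\]
If $\one_T$ is the indicator vector of $T\subset[d]$, then $\ell'(\one_T)=\sum_{S\cap T\ne\emptyset}\mu_S$. In particular $\sum_{S\ni i}\mu_S=1$. The level sets of each column of $(b_{ia})$ are nested, so at most $n$ sets of size two have $\mu_S>0$.

We have $\ell\le d/2$ on $[0,1]^d$. Comparing $\ell$ and $\ell'$ at $\one_{[d]}$ and at $\one_{[d]\setminus T}$ gives
\begin{equation}\label{e:inside}
\Bigl|\sum_{S\subset T}\mu_S-\frac1{d-1}\binom{|T|}2\Bigr|\le\eps d,\qquad T\subset[d].
\end{equation}
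Let $T$ contain each index independently with probability $q$. Averaging shows that $\Gamma(q)=\sum_S\mu_Sq^{|S|}$ is within $\eps d$ of $dq^2/2$. Therefore
\[
\sum_S\mu_S\bigl(2^{-|S|}-\tfrac14\bigr)^2=\Gamma(\tfrac14)-\tfrac12\Gamma(\tfrac12)+\tfrac1{16}\Gamma(1)\le2\eps d .
\]
The square is at least $1/64$ unless $|S|=2$, so $\sum_{|S|\ne2}\mu_S\le128\eps d$.

Let $B$ be the symmetric matrix with zero diagonal and $B_{ij}=\mu_{\{i,j\}}-1/(d-1)$ for $i\ne j$. By \eqref{e:inside},
\begin{equation}\label{e:quad}
|v^\top Bv|\le258\eps d
\end{equation}
for $v\in\{0,1\}^d$. The form is affine in each coordinate, so \eqref{e:quad} extends to $[0,1]^d$. Polarizing, and splitting into positive and negative parts, we get $|u^\top Bv|\le C\eps d$ for $u,v\in[-1,1]^d$. Thus $\|Bv\|_1\le C\eps d$ for every sign vector $v$. Averaging over $v$ and using Khintchine's inequality, the rows $B_i$ satisfy
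\begin{equation}\label{e:rows}
\sum_i\|B_i\|_2\le C\eps d .
\end{equation}

Let $\rho_i=\sum_{j\ne i}\mu_{\{i,j\}}\le1$, and let $n_i$ be the number of nonzero terms in this sum. Then $\sum_i\rho_in_i\le2n$. Taking $v=\one_{[d]}$ in \eqref{e:quad} gives $\sum_i\rho_i\ge d-258\eps d\ge d/2$. By the triangle and Cauchy--Schwarz inequalities,
\[
\|B_i\|_2\ge\rho_in_i^{-1/2}-(d-1)^{-1/2},
\]
where the first term is read as zero if $n_i=0$. Jensen's inequality gives
\[
\sum_i\rho_in_i^{-1/2}\ge\frac{(\sum_i\rho_i)^{3/2}}{(\sum_i\rho_in_i)^{1/2}}\ge\frac{d^{3/2}}{4\sqrt n}.
\]
With \eqref{e:rows} we conclude that $\sqrt{d/n}\le C\eps+4(d-1)^{-1/2}$. Since $\eps\ge d^{-1/2}$, the right side is at most a constant multiple of $\eps$. \qed

\end{document}
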